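\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Beyond $N^{-2/3}$: extrapolated alternating Mirror Descent-Ascent\\ for mean-field min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
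\maketitle

\begin{abstract}
We consider convex-concave games over probability measures whose payoff is relatively smooth in each variable separately, with no Lipschitz condition on the coupling between the players. For these games, Lascu, Majka and Szpruch proved that alternating mirror descent-ascent (MDA) has Nikaid\^o--Isoda error $\cO(N^{-2/3})$. We show that the error falls to $\cO(N^{-1}\log N)$, at the same cost per iteration, if one player extrapolates from her last two derivatives. It is $\cO(N^{-1})$ if the payoff is affine in one variable. The result covers the relative entropy and $\chi^2$ geometries, permits active constraints, and does not need bounded flat derivatives. Two lower bounds complement it. Without extrapolation, the exponent $2/3$ cannot be improved, even for the entropy. With extrapolation, no constant stepsize removes the logarithm. The main tool is a dimension-free estimate showing that separate relative smoothness controls the coupling up to one logarithmic factor.
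\end{abstract}

\section{Introduction}

Generative adversarial training, learning from pairwise preferences and robust training of wide networks all lead to zero-sum games in which the strategies are probability measures \cite{hsieh,munos,lms}. Mirror descent-ascent (MDA) is the basic first-order method for such games. Lascu, Majka and Szpruch \cite{lms} proved that its error after $N$ iterations is $\cO(N^{-1/2})$ when the players move together and $\cO(N^{-2/3})$ when they take turns. Their second result applies to nonlinear payoffs under a weak form of smoothness. Each player's objective must be smooth in her own strategy, relative to the mirror map, but her derivative need not be Lipschitz in her opponent's strategy.

For bilinear payoffs, the rate of alternating MDA has since been improved to $\cO(N^{-1}\log N)$ \cite{nankroer}. We ask whether this rate can be reached on the nonlinear class of \cite{lms}. We prove that alternating MDA itself cannot reach it, and that a change of one term in the update does.

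\subsection{Notation and setup}

Let $\cE$ be a convex set of probability measures on a measurable space $\cX$, and let $\cC,\cD\subseteq\cE$ be nonempty and convex. Given $F:\cE\times\cE\to\mathbb R$, we study the game $\min_{\nu\in\cC}\max_{\mu\in\cD}F(\nu,\mu)$. Accuracy is measured by the Nikaid\^o--Isoda error
\[
\NI(\nu,\mu):=\sup_{\mu'\in\cD}F(\nu,\mu')-\inf_{\nu'\in\cC}F(\nu',\mu),
\]
which vanishes exactly at mixed Nash equilibria. We write $\langle g,\sigma\rangle:=\int g\dd\sigma$.

\begin{definition}[Flat derivative and Bregman divergence]
A map $G:\cE\to\mathbb R$ is flat differentiable if for each $\nu\in\cE$ there is a function $G'(\nu)$, integrable against every element of $\cE$, such that
\[
\lim_{s\downarrow0}\frac{G(\nu+s(\nu'-\nu))-G(\nu)}{s}=\langle G'(\nu),\nu'-\nu\rangle\qquad\text{for all }\nu'\in\cE.
\]
Its Bregman divergence is $D_G(\nu',\nu):=G(\nu')-G(\nu)-\langle G'(\nu),\nu'-\nu\rangle$.
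\end{definition}

The mirror map $h:\cE\to\mathbb R$ is convex and flat differentiable. The payoff is flat differentiable in each variable, with derivatives $F_\nu(\nu,\mu)$ and $F_\mu(\nu,\mu)$. For an initial pair $(\nu^0,\mu^0)\in\cC\times\cD$ we put
\[
\Delta:=\sup_{\nu\in\cC}D_h(\nu,\nu^0)+\sup_{\mu\in\cD}D_h(\mu,\mu^0).
\]
The coupling between the players is described by the following quantity.

\begin{definition}[Mixed difference]
For $\nu,\nu',\mu,\mu'\in\cE$, let
\[
\Box F(\nu,\nu';\mu,\mu'):=F(\nu',\mu')-F(\nu,\mu')-F(\nu',\mu)+F(\nu,\mu).
\]
\end{definition}

\subsection{Plain and extrapolated alternating MDA}

Algorithm \ref{alg} contains both schemes. For $\theta=0$, its iterates are those of the alternating MDA of \cite{lms}. For $\theta=1$, which we call \emph{extrapolated}, they are those of the primal-dual method of Hamedani and Aybat \cite{ha} with constant parameters, written on a space of measures. In both cases each player evaluates one derivative and takes one mirror step per iteration. As in \cite{lms}, we assume that the mirror steps have solutions.

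\begin{algorithm}[ht]
\caption{\textsc{Alternating MDA with extrapolation parameter $\theta$}}\label{alg}
\KwIn{Payoff $F$, initial pair $(\nu^0,\mu^0)$, stepsize $\tau>0$, $\theta\in\{0,1\}$}
$G^{-1}=F_\nu(\nu^0,\mu^0)$\;
\For{$n=0,\dots,N-1$}{
$G^n=F_\nu(\nu^n,\mu^n)$\;
$\nu^{n+1}\in\argmin_{\nu\in\cC}\{\tau\langle G^n+\theta(G^n-G^{n-1}),\nu\rangle+D_h(\nu,\nu^n)\}$\;
$\mu^{n+1}\in\argmax_{\mu\in\cD}\{\tau\langle F_\mu(\nu^{n+1},\mu^n),\mu\rangle-D_h(\mu,\mu^n)\}$\;
}
\KwOut{$\big(\frac1N\sum_{n=1}^N\nu^n,\frac1N\sum_{n=1}^N\mu^n\big)$}
\end{algorithm}

\begin{remark}[Mirror-Prox]
Our analysis also applies to Mirror-Prox \cite{nem}, which costs twice as much per iteration. Write $z=(\nu,\mu)$ and $V(z)=(F_\nu(z),-F_\mu(z))$, and extend $D_h$ and $\langle\cdot,\cdot\rangle$ to pairs by summation. Mirror-Prox computes
\[
w^n\in\argmin_{z\in\cC\times\cD}\{\tau\langle V(z^n),z\rangle+D_h(z,z^n)\},\qquad
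z^{n+1}\in\argmin_{z\in\cC\times\cD}\{\tau\langle V(w^n),z\rangle+D_h(z,z^n)\},
\]
and outputs $\frac1N\sum_{n=0}^{N-1}w^n$.
\end{remark}

\subsection{Our contribution}

\begin{itemize}
\item We improve the rate $\cO(N^{-2/3})$ of \cite[Theorem 3.5]{lms} to $\cO(N^{-1}\log N)$ by taking $\theta=1$ (Theorem \ref{thm:main}). The constants are explicit and dimension-free, and the logarithm disappears when $F$ is affine in one variable. The proof needs neither bounded flat derivatives nor a bound on the third derivative of the conjugate of $h$, and the constraints may be active.
\item We prove that a change of algorithm is necessary. For $\theta=0$ and the entropy, there is a nonlinear game with $\Delta=\cO(\log N)$ on which the error is $\Omega(N^{-2/3})$, for every constant stepsize $\tau\le1$ and every weighting of the iterates (Theorem \ref{thm:plain}). On the same game, $\theta=1$ gives $\cO(N^{-1}\log N)$.
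\item We prove that $N^{-1}\log N$ is the exact worst-case order, over constant stepsizes, for both extrapolated MDA and Mirror-Prox (Theorem \ref{thm:log}). In \cite[Appendix I]{lms} it is asked whether Mirror-Prox has rate $\cO(N^{-1})$ under relative smoothness. For constant stepsizes the answer is no, and the loss is exactly one logarithm.
\end{itemize}

Our condition on $h$ covers both mirror maps for which the hypotheses of \cite[Theorem 3.5]{lms} are verified there, but it is not implied by those hypotheses; see Remark \ref{rem:compare}. Our lower bounds concern the stated algorithms, not all first-order methods.

\subsection{Motivating examples}\label{sec:examples}

In both examples, $h$ is the relative entropy with respect to a reference measure $\pi$, and $k$ is a bounded measurable kernel. The assumptions are checked in Appendix \ref{app:examples}.

\paragraph{Regularized preference games.}
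Preference learning \cite{munos} leads to payoffs of the form $\iint k\dd\nu\dd\mu+\alpha h(\nu)-\alpha h(\mu)$ with $\alpha>0$. Their flat derivatives are unbounded, which is not allowed in \cite{lms}. The regularizers cancel in the mixed difference, so our theorem applies.

\paragraph{Penalties on conditional means.}
Let $|w|\le1$ be a measurable function and let $B_1,\dots,B_I$ be groups of positive $\pi$-measure, possibly overlapping. Put $P_B(\nu):=(\int_Bw\dd\nu)^2/\nu(B)$. An adversary who chooses which groups to audit gives the payoff
\[
\iint k\dd\nu\dd\mu+\sum_{i=1}^I\mu(A_i)P_{B_i}(\nu),
\]
where $A_1,\dots,A_I$ partition $\cX$. In general the derivative of $P_B$ is not Lipschitz in total variation, because $\nu(B)$ can be small. Our theorem gives the rate $\cO(N^{-1})$. The hard game for plain alternation is of this form.

\subsection{Related works}

Relative smoothness was introduced in \cite{bbt,lfn} and transferred to measures in \cite{akl}. For finite-dimensional bilinear games, the rate of alternating mirror descent was shown to be $\cO(N^{-2/3})$ in \cite{wtp}, $\cO(N^{-4/5})$ in \cite{kww} and $\cO(N^{-1}\log N)$ in \cite{nankroer}, under increasingly strong conditions on $h$ that all hold for the entropy. Alternating projected gradient steps attain $\cO(N^{-1})$ in matrix games \cite{nan}. Theorem \ref{thm:plain} shows that the entropic improvements do not extend to the payoffs of \cite{lms} with constants polynomial in $\Delta$. An $\Omega(N^{1/3})$ bound on the alternating regret of exponential weights appears in \cite{hait}. It concerns adversarial losses and does not give a lower bound when both players run the algorithm on a fixed game.

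Modified exponential weights attain $\cO(N^{-1}\log d)$ in matrix games with $d$ actions \cite{tz,zhang}. For convex-concave games on $d$-dimensional sets, the method of \cite{tz} attains $\cO(dN^{-1}\log(1+N/d))$ without smoothness. It integrates over the whole strategy set, and the factor $d$ prevents its use on infinite-dimensional sets of measures.

The $\cO(N^{-1})$ guarantees for Mirror-Prox \cite{nem,hsieh,dz} and for primal-dual methods \cite{cp,ha} assume a Lipschitz coupling. Cohen, Sidford and Tian \cite{cst} weakened this to relative Lipschitzness of the whole operator $V$, and \cite{hz} applies their condition to extrapolation methods. It is still a hypothesis on the coupling. We take the telescoping arguments from \cite{ha,cst}. Our new step is to \emph{derive} an approximate form of relative Lipschitzness from smoothness in each variable. For functions of two real variables, it is classical that bounded pure second derivatives control the mixed one only up to a logarithm, as $xy\log(x^2+y^2)$ illustrates. Our scalar Lemma \ref{lem:scalar} uses the dyadic argument familiar from Zygmund's work \cite{zyg}.

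\section{Convergence of extrapolated alternating MDA}

We begin with the condition on the geometry. It says that a short displacement can be magnified to unit size inside $\cE$ at a quadratic cost in divergence.

\begin{assumption}[Dilation property of $h$]\label{ass:h}
There is $K\ge1$ with the following property. Let $\nu,\nu'$ both belong to $\cC$ or both belong to $\cD$, let $\bar\nu=(\nu+\nu')/2$, and let $t\in(0,1]$ satisfy $t^2\ge KD_h(\nu',\nu)$. Then there are $\rho,\rho'\in\cE$ such that $\nu'-\nu=t(\rho'-\rho)$ and
\[
D_h\big(\bar\nu+s(\xi-\bar\nu),\bar\nu\big)\le s^2\qquad\text{for }\xi\in\{\rho,\rho'\},\ s\in[0,1].
\]
\end{assumption}

The next proposition, proved in Appendix \ref{app:additional}, verifies this for a family ranging from the entropy to the $\chi^2$-divergence. No condition on the shape of the convex sets $\cC$ and $\cD$ is needed.

\begin{proposition}[Admissible mirror maps]\label{prop:h}
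Let $\pi$ be a probability measure, and let $\cE$ consist of the probability measures whose $\pi$-density $m$ is bounded above and away from zero. Let $h=\int\varphi(m)\dd\pi$, where $\varphi\in C^2(0,\infty)$, $\varphi''(1)=1$, $\varphi''$ is nonincreasing and $x\mapsto x\varphi''(x)$ is nondecreasing. If
\[
R:=\sup_{\cC\cup\cD}\int m^2\varphi''(m)\dd\pi<\infty,
\]
then Assumption \ref{ass:h} holds with $K=8+4R$. For $\varphi(x)=\frac12(x-1)^2$, the same is true when $\cE$ consists of all probability measures with density in $L^2(\pi)$.
\end{proposition}

For the relative entropy, $R=1$ and $K=12$. For the $\chi^2$-divergence, $R$ is finite whenever $\Delta$ is. We now turn to the payoff.

\begin{assumption}[Convexity-concavity and separate relative smoothness]\label{ass:F}
There are $L_\nu,L_\mu\ge0$ such that, for all $\nu,\nu',\mu,\mu'\in\cE$,
\[
0\le D_{F(\cdot,\mu)}(\nu',\nu)\le L_\nu D_h(\nu',\nu),\qquad 0\le -D_{F(\nu,\cdot)}(\mu',\mu)\le L_\mu D_h(\mu',\mu).
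\]
\end{assumption}

\begin{assumption}[Bounded interaction]\label{ass:M}
There is $M>0$ such that $|\Box F|\le M$ on $\cE^4$.
\end{assumption}

Assumption \ref{ass:M} holds for every bounded $F$. It also holds, with $M=4C_1$, under the bound $|F_\nu|\le C_1$ imposed in \cite{lms}. Set $L:=\max\{L_\nu,L_\mu\}$ and
\begin{equation}\label{eq:Lambda}
\Lambda_N:=K\Big(4M+35L+10\sqrt{L_\nu L_\mu}\,\log_2N\Big).
\end{equation}
The following estimate replaces a Lipschitz assumption on the coupling. It is proved in Appendix \ref{app:additional}.

\begin{lemma}[Control of the coupling]\label{lem:coupling}
Let Assumptions \ref{ass:h}, \ref{ass:F} and \ref{ass:M} hold. For all $N\ge1$, $\nu,\nu'\in\cC$ and $\mu,\mu'\in\cD$,
\[
|\Box F(\nu,\nu';\mu,\mu')|\le(\Lambda_N-L)\Big(D_h(\nu',\nu)+D_h(\mu',\mu)+\frac1N\Big).
\]
\end{lemma}

\begin{theorem}[Convergence of extrapolated alternating MDA]\label{thm:main}
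Let Assumptions \ref{ass:h}, \ref{ass:F} and \ref{ass:M} hold, and let $0<\tau\le1/(2\Lambda_N)$. The output $(\hat\nu,\hat\mu)$ of Algorithm \ref{alg} with $\theta=1$ satisfies
\begin{equation}\label{eq:main}
F(\hat\nu,\mu)-F(\nu,\hat\mu)\le\frac{D_h(\nu,\nu^0)+D_h(\mu,\mu^0)+1}{N\tau}\qquad\text{for all }(\nu,\mu)\in\cC\times\cD.
\end{equation}
In particular, for $\tau=1/(2\Lambda_N)$,
\[
\NI(\hat\nu,\hat\mu)\le\frac{2K(\Delta+1)}{N}\Big(4M+35L+10\sqrt{L_\nu L_\mu}\,\log_2N\Big).
\]
The same bounds hold for the output of Mirror-Prox.
\end{theorem}

\begin{remark}[Comparison of hypotheses]\label{rem:compare}
Assumption \ref{ass:h} takes the place of the strong convexity of $h$ and the third-order smoothness of its conjugate in \cite{lms}. We require the payoff conditions on $\cE$, which may be larger than $\cC$ and $\cD$. Some room of this kind is necessary for both algorithms (Remark \ref{rem:thin}).

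In the entropy and $\chi^2$ examples of \cite{lms}, the feasible sets are balls whose radii grow linearly in $N\tau$, so that the constraints never bind. Using them at all horizons already requires the payoff conditions on balls of every radius. In Theorem \ref{thm:main} the feasible sets can stay fixed. For instance, with the entropy, $\cC=\cD=\{e^{-\beta}\le m\le e^\beta\}$ and $\nu^0=\mu^0=\pi$, we have $\Delta\le2\beta$ at every horizon. Inequality \eqref{eq:main} remains informative when $\Delta=\infty$.
\end{remark}

\subsection{Sketch of proof of Theorem \ref{thm:main}}

Suppose that both players move by a divergence of order $t^2$. By Assumption \ref{ass:F}, the mixed difference is linear in each displacement up to an error $\cO(Lt^2)$. Assumption \ref{ass:h} lets us replace the displacements by equal ones that can be magnified by the factor $1/t$. We double them repeatedly and follow the mixed difference divided by the square of the scale. Each doubling changes this ratio by $\cO(\sqrt{L_\nu L_\mu})$, apart from a total error $\cO(L)$, and at unit scale the ratio is $\cO(M)$. Scales below $N^{-1/2}$ may be ignored, so $\cO(\log N)$ doublings suffice. This gives Lemma \ref{lem:coupling}. With $\theta=1$, the error terms of the algorithm telescope, except for a mixed difference of consecutive iterates and terms covered by relative smoothness. The negative Bregman terms of the mirror steps absorb these. The details are in Appendix \ref{app:main}.

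\section{Lower bounds for plain and extrapolated alternating MDA}

The first lower bound shows that no refinement of the analysis in \cite{lms} could give Theorem \ref{thm:main} for $\theta=0$.

\begin{theorem}[The exponent $2/3$ is optimal without extrapolation]\label{thm:plain}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\cX$ have $N$ points, let $\cC=\cD=\cE$ be the set of probability measures of full support, and let $h$ be the entropy relative to the uniform measure. There are an initial pair with $\Delta\le43\log N$ and a payoff $F$ such that:
\begin{enumerate}
\item $F$ satisfies Assumption \ref{ass:F} with $L_\nu=1$ and $L_\mu=0$, its flat derivatives are bounded by $1$, and the uniform pair is an equilibrium;
\item for every $\tau\in(0,1]$, the iterates of Algorithm \ref{alg} with $\theta=0$ satisfy
\[
\NI(\nu,\mu)\ge c\,\frac{(\log N)^{1/3}}{N^{2/3}}\qquad\text{for all }\nu\in\cC\text{ and }\mu\in\operatorname{conv}\{\mu^0,\dots,\mu^N\}.
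\]
\end{enumerate}
\end{theorem}

Hence plain alternation admits no bound of the form $\operatorname{poly}(\Delta)N^{-2/3-\delta}$ with $\delta>0$ on this class. The second lower bound concerns the logarithm in Theorem \ref{thm:main}.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $\cX$ have two points, let $\cC=\cD=\cE=\mathcal P(\cX)$, and let $h$ be the $\chi^2$ mirror map for the uniform measure. Consider either Algorithm \ref{alg} with $\theta=1$ or Mirror-Prox. For all $N\ge N_0$ and $\tau\in(0,\frac12]$, there are an initial pair and a payoff for which the output satisfies
\[
\NI(\hat\nu,\hat\mu)\ge c\,\frac{\log N}{N}.
\]
The payoff satisfies Assumption \ref{ass:F} with $L_\nu=L_\mu=5$, and its flat derivatives are bounded by $10$.
\end{theorem}

\subsection{Sketch of proof of Theorems \ref{thm:plain} and \ref{thm:log}}

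In the first game, the players chase each other along a ring of actions. A strategy confined to the first $J$ actions has error $\Omega(1/J)$, so it suffices to bound the speed of the chase. Advancing by one action takes about $H/\tau$ iterations, where $H$ is the modified energy of \cite{wtp}, initially of order $\log N$. We show that the curvature of the payoff raises $H$ by $(\frac19+o(1))\tau^2$ at each advance. Reaching action $J$ therefore takes at least a constant times
\[
\frac{J\log N}{\tau}+J^2\tau\ge2J^{3/2}\sqrt{\log N}
\]
iterations, whatever the stepsize.

For the second theorem, we add $m\approx2/\tau$ rescaled copies of one saddle function. Their pure second derivatives have disjoint supports, while their mixed derivatives add up near the origin. The algorithms then admit oscillations of amplitude about $2^{-m}$, whose centre has error of order $4^{-m}$. A fast rate thus forces $\tau=\cO(1/\log N)$, and a linear payoff gives the bound for such stepsizes.

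\appendix
\section*{Appendix}
Appendix \ref{app:main} proves the three theorems. Appendix \ref{app:additional} proves Proposition \ref{prop:h} and the lemmas. Appendix \ref{app:examples} treats the examples of Section \ref{sec:examples}.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:plain} and \ref{thm:log}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

Expanding the definition gives, for every flat differentiable $G$,
\begin{equation}\label{eq:identity}
\langle G'(\nu')-G'(\nu),\nu''-\nu'\rangle=D_G(\nu'',\nu)-D_G(\nu'',\nu')-D_G(\nu',\nu).
\end{equation}
Suppose that $\nu^+$ minimizes $\tau\langle g,\cdot\rangle+D_h(\cdot,\nu)$ over a convex set containing $\xi$. The one-sided derivative towards $\xi$, which is $\langle\tau g+h'(\nu^+)-h'(\nu),\xi-\nu^+\rangle$, is nonnegative. With \eqref{eq:identity}, this gives the usual three-point inequality
\begin{equation}\label{eq:three}
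\tau\langle g,\nu^+-\xi\rangle\le D_h(\xi,\nu)-D_h(\xi,\nu^+)-D_h(\nu^+,\nu).
\end{equation}
We use Lemma \ref{lem:coupling} through the following consequence, proved in Appendix \ref{app:additional}.

\begin{lemma}[Approximate relative Lipschitzness]\label{lem:lip}
Under the assumptions of Lemma \ref{lem:coupling}, for $\nu,\nu',\nu''\in\cC$ and $\mu,\mu'\in\cD$,
\[
\langle F_\nu(\nu',\mu')-F_\nu(\nu,\mu),\nu'-\nu''\rangle\le\Lambda_N\Big(D_h(\nu'',\nu')+D_h(\nu',\nu)+D_h(\mu',\mu)+\frac1N\Big).
\]
The same inequality holds for $-F_\mu$, with the roles of the players exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $(\nu,\mu)\in\cC\times\cD$. Put $a_n=D_h(\nu^{n+1},\nu^n)$ and $b_n=D_h(\mu^{n+1},\mu^n)$. Let $G^N=F_\nu(\nu^N,\mu^N)$ and $E^n=G^n-G^{n-1}$, so that $E^0=0$.

For the maximizer, Assumption \ref{ass:F} and \eqref{eq:three} give
\begin{align*}
F(\nu^{n+1},\mu)-F(\nu^{n+1},\mu^{n+1})&\le\langle F_\mu(\nu^{n+1},\mu^n),\mu-\mu^{n+1}\rangle+Lb_n\\
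&\le\frac1\tau\big(D_h(\mu,\mu^n)-D_h(\mu,\mu^{n+1})-b_n\big)+Lb_n.
\end{align*}
For the minimizer, we use convexity, the identity $G^{n+1}=(G^n+E^n)+E^{n+1}-E^n$, and \eqref{eq:three}:
\begin{align*}
F(\nu^{n+1},\mu^{n+1})-F(\nu,\mu^{n+1})&\le\langle G^{n+1},\nu^{n+1}-\nu\rangle\\
&\le\frac1\tau\big(D_h(\nu,\nu^n)-D_h(\nu,\nu^{n+1})-a_n\big)\\
&\quad+\langle E^{n+1},\nu^{n+1}-\nu\rangle-\langle E^n,\nu^n-\nu\rangle+\langle E^n,\nu^n-\nu^{n+1}\rangle.
\end{align*}
Add the two inequalities and sum over $0\le n<N$. By Lemma \ref{lem:lip}, applied $N$ times, the terms containing $E$ contribute
\[
\langle E^N,\nu^N-\nu\rangle+\sum_{n=1}^{N-1}\langle E^n,\nu^n-\nu^{n+1}\rangle\le\Lambda_N\Big(D_h(\nu,\nu^N)+\sum_{n=0}^{N-1}(2a_n+b_n)+1\Big).
\]
Since $L+\Lambda_N\le2\Lambda_N\le1/\tau$, the total coefficients of $a_n$, $b_n$, $D_h(\nu,\nu^N)$ and $D_h(\mu,\mu^N)$ are nonpositive. Therefore
\[
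\sum_{n=1}^N\big(F(\nu^n,\mu)-F(\nu,\mu^n)\big)\le\frac{D_h(\nu,\nu^0)+D_h(\mu,\mu^0)+1}{\tau},
\]
and Jensen's inequality gives \eqref{eq:main}.

For Mirror-Prox, let $z=(\nu,\mu)$. Apply \eqref{eq:three} to the first step with test point $z^{n+1}$ and to the second with test point $z$. Adding the results gives
\begin{align*}
\tau\langle V(w^n),w^n-z\rangle&\le D_h(z,z^n)-D_h(z,z^{n+1})-D_h(z^{n+1},w^n)-D_h(w^n,z^n)\\
&\quad+\tau\langle V(w^n)-V(z^n),w^n-z^{n+1}\rangle.
\end{align*}
By Lemma \ref{lem:lip} for both players, the last term is at most $D_h(z^{n+1},w^n)+D_h(w^n,z^n)+1/N$. If $w^n=(\nu',\mu')$, convexity-concavity gives $\langle V(w^n),w^n-z\rangle\ge F(\nu',\mu)-F(\nu,\mu')$. Summation and Jensen's inequality again give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}

We construct a payoff $F$ for which the lower bound holds for all $\tau\le\tau_0$, where $\tau_0\le1/6$ is a small absolute constant. The theorem then follows for the payoff $\tau_0F$. Throughout, $N$ exceeds a large absolute constant. The constants in $\cO(\cdot)$ are absolute. In particular, they do not depend on $N$, $\tau$, $\tau_0$ or the indices $j$ and $n$ below.

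\paragraph{Step 1: the game.}
Let $\cX=\{0,\dots,N-1\}$, with addition modulo $N$, and define
\[
F(\nu,\mu)=\sum_i\mu_i\,\psi(\nu_i,\nu_{i+1}),\qquad\psi(a,b)=2a-2b-\frac{ab}{a+b}.
\]
With $q=b/(a+b)$ we have
\begin{equation}\label{eq:psi}
\psi=(a+b)(2-5q+q^2),\qquad\partial_a\psi=2-q^2,\qquad\partial_b\psi=-2-(1-q)^2.
\end{equation}
Thus $\psi$ extends to a Lipschitz function on $[0,\infty)^2$, and $|F|\le2$. The partial derivatives of $F$ are bounded by $3$, and by $6$ after centring. They are constant vectors at the uniform pair, which is therefore an equilibrium once convexity is known. The payoff is linear in $\mu$. Writing $Q_i(\nu)=\nu_{i+1}/(\nu_i+\nu_{i+1})$, we obtain from \eqref{eq:psi}
\begin{equation}\label{eq:DF}
D_{F(\cdot,\mu)}(\nu',\nu)=\sum_i\mu_i(\nu'_i+\nu'_{i+1})\big(Q_i(\nu')-Q_i(\nu)\big)^2.
\end{equation}
This is nonnegative. By Pinsker's inequality on $\{i,i+1\}$ and the chain rule for relative entropy, it is at most $\frac12\KL(\nu'|\nu)$. Hence $\tau_0F$ has the properties in part 1.

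Put $\ell_*=3\log N$ and $\varepsilon=N^{-2}$. The iterates have the form $\nu^n\propto e^{f^n}$ and $\mu^n\propto e^{g^n}$, where
\[
f^{n+1}=f^n-\tau\nabla_\nu F(\nu^n,\mu^n),\qquad g^{n+1}=g^n+\tau\nabla_\mu F(\nu^{n+1},\mu^n)
\]
and $\nabla$ denotes the vector of uncentred partial derivatives. We start from
\[
f^0_1=8\ell_*,\qquad f^0_2=3\ell_*,\qquad g^0_1=6\ell_*,
\]
with all other coordinates zero. Let $A(f)=\log\sum_ie^{f_i}$. Then $\Delta\le A(f^0)+A(g^0)\le43\log N$.

\paragraph{Step 2: two types of iteration.}
Call an action \emph{negligible} for a player if its coordinate is at least $\ell_*$ below her largest coordinate. Negligible actions have total mass at most $\varepsilon$. Each coordinate moves by at most $3\tau$ per iteration. So actions that are negligible at time $n$ have total mass $\cO(\varepsilon)$ along the whole segments $[f^n,f^{n+1}]$ and $[g^n,g^{n+1}]$.

Time $n$ has \emph{type $X_j$} if all actions are negligible except possibly $j,j+1$ for the minimizer and $j$ for the maximizer. It has \emph{type $Y_j$} if all are negligible except possibly $j+1$ for the minimizer and $j,j+1$ for the maximizer. Put $q_n=Q_j(\nu^n)$ and $r_n=Q_j(\mu^n)$. By \eqref{eq:psi}, the increments from time $n$ to time $n+1$, divided by $\tau$, are as follows up to $\cO(\varepsilon)$:
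\[
\begin{array}{c|cccccc}
&f_j&f_{j+1}&f_{j+2}&g_{j-1}&g_j&g_{j+1}\\\hline
X_j&q_n^2-2&2+(1-q_n)^2&0&-2(1-q_{n+1})&2-5q_{n+1}+q_{n+1}^2&2q_{n+1}\\
Y_j&r_n-1&2-4r_n&3r_n&0&-2&2
\end{array}
\]
Every other coordinate moves by $\cO(\tau\varepsilon)$. For large $N$, each of these $\cO(\tau\varepsilon)$ errors is at most $1/N$.

\paragraph{Step 3: the change of energy.}
Following \cite{wtp}, define $H_n=A(f^n)+A(g^n)-\frac\tau2F(\nu^n,\mu^n)$. The error formula for the trapezoidal rule gives
\[
T(f,f'):=A(f')-A(f)-\tfrac12\langle f'-f,\nabla A(f)+\nabla A(f')\rangle=-\frac12\int_0^1u(1-u)\kappa(u)\dd u,
\]
where $\kappa(u)$ is the third central moment of $f'-f$ under the probability vector $\nabla A(f+u(f'-f))$. Since $F$ is homogeneous of degree one in $\nu$ and linear in $\mu$,
\begin{align*}
\langle\nabla_\nu F(\nu^n,\mu^n),\nu^n+\nu^{n+1}\rangle&=F(\nu^n,\mu^n)+F(\nu^{n+1},\mu^n)-D_{F(\cdot,\mu^n)}(\nu^{n+1},\nu^n),\\
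\langle\nabla_\mu F(\nu^{n+1},\mu^n),\mu^n+\mu^{n+1}\rangle&=F(\nu^{n+1},\mu^n)+F(\nu^{n+1},\mu^{n+1}).
\end{align*}
It follows that
\begin{equation}\label{eq:energy}
H_{n+1}-H_n=\frac\tau2D_{F(\cdot,\mu^n)}(\nu^{n+1},\nu^n)+T(f^n,f^{n+1})+T(g^n,g^{n+1}).
\end{equation}

Suppose that $n$ has type $X_j$, and put $v_n=5-2q_n$. The ratio $q=Q_j$ is the logistic function of $f_{j+1}-f_j$, and this difference increases by $\delta_n=\tau(v_n+\cO(\varepsilon))\ge2\tau$. Along the step, $q$ changes by $\cO(\tau)$ and $q(1-q)$ changes by a factor $1+\cO(\tau)$. Hence
\[
q_{n+1}-q_n=\tau v_nq_n(1-q_n)\big(1+\cO(\tau+\varepsilon)\big)>0.
\]
Conditioning the minimizer on $\{j,j+1\}$ and the maximizer on $\{j\}$ changes the third central moments by $\cO(\tau^3\varepsilon)$. The conditioned moments are $\delta_n^3q(1-q)(1-2q)$ and $0$. Thus $T(g^n,g^{n+1})=\cO(\tau^3\varepsilon)$ and
\[
T(f^n,f^{n+1})=-\frac{\tau^2}{12}\big[(1-2q_n)v_n^2+\cO(\tau+\varepsilon)\big](q_{n+1}-q_n)+\cO(\tau^3\varepsilon).
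\]
Every $Q_i(\nu)$ moves by $\cO(\tau)$, so \eqref{eq:DF} shows that the divergence in \eqref{eq:energy} is $(q_{n+1}-q_n)^2+\cO(\tau^2\varepsilon)$. Altogether,
\begin{equation}\label{eq:X}
H_{n+1}-H_n=\tau^2\big[\Gamma(q_n)+\cO(\tau+\varepsilon)\big](q_{n+1}-q_n)+\cO(\tau^3\varepsilon),
\end{equation}
where
\[
\Gamma(q)=\frac12q(1-q)(5-2q)-\frac1{12}(1-2q)(5-2q)^2,\qquad\int_0^1\Gamma(q)\dd q=\frac13-\frac29=\frac19.
\]

Suppose instead that $n$ has type $Y_j$. Then $Q_j(\nu^n)$ and $Q_{j+1}(\nu^n)$ lie within $\cO(\varepsilon)$ of $\{0,1\}$ and move by $\cO(\tau\varepsilon)$. The first two terms on the right of \eqref{eq:energy} are therefore $\cO(\tau^3\varepsilon)$. Computing the third as above, with $4$ in place of $v_n$, gives $r_{n+1}>r_n$ and
\begin{equation}\label{eq:Y}
H_{n+1}-H_n=\tau^2\big[-\tfrac43(1-2r_n)+\cO(\tau+\varepsilon)\big](r_{n+1}-r_n)+\cO(\tau^3\varepsilon).
\end{equation}
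The leading coefficient in \eqref{eq:Y} has integral zero over $r\in[0,1]$.

\paragraph{Step 4: the trajectory.}
We consider only times $n\le N$, and divide them into cycles starting at $0=n_1<n_2<\cdots$. Put $\ell_j=\ell_*+(H_{n_j}-H_0)/14$. We prove by induction that $\ell_j\ge\ell_*$, $n_j\ge2(j-1)$, and that at time $n_j$:
\begin{enumerate}
\item[(a)] $|f_j-8\ell_j|\le2$, $\ |g_j-6\ell_j|\le1$ and $|f_{j+1}-3\ell_j|\le\ell_j/10$;
\item[(b)] $|f_i|\le n_j/N$ for $i\ge j+2$, and $|g_i|\le n_j/N$ for $i\ge j+1$;
\item[(c)] $f_i\le4.1\ell_j+n_j/N$ and $g_i\le2.1\ell_j+n_j/N$ for $0\le i<j$.
\end{enumerate}
These statements hold for $j=1$. Assume them for $j$. Since $j\le N/2+1$, the indices $j-1,\dots,j+2$ do not wrap around. Write $\ell=\ell_j$ and $f^{n_j}_{j+1}=3\ell+10s$, so that $|s|\le\ell/100$. Let $n_j'$ be the first time after $n_j$ with $f_{j+1}\ge8\ell$. Let $n_{j+1}$ be the first time after $n_j'$ with $g_{j+1}\ge6\ell$. The last cycle may be cut short at time $N$.

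We compare the trajectory, in the time variable $\tau(n-n_j)$, with the polygonal path below. Its four segments have the velocities of Step 2 for $q=0$, $q=1$, $r=0$ and $r=1$, respectively. Each row gives the position at the end of a segment.
\[
\begin{array}{cc|ccccc}
\text{segment}&\text{duration}&f_j&f_{j+1}&f_{j+2}&g_j&g_{j+1}\\\hline
\text{start}&&8\ell&3\ell+10s&0&6\ell&0\\
X_j,\ q=0&\ell-2s&6\ell+4s&6\ell+4s&0&8\ell-4s&0\\
X_j,\ q=1&\ell-2s&5\ell+6s&8\ell&0&6\ell&2\ell-4s\\
Y_j,\ r=0&\ell+s&4\ell+5s&10\ell+2s&0&4\ell-2s&4\ell-2s\\
Y_j,\ r=1&\ell+s&4\ell+5s&8\ell&3\ell+3s&2\ell-4s&6\ell
\end{array}
\]

Let $n_j\le n\le n_j'$, and suppose that all times in $[n_j,n)$ have type $X_j$. On this interval the log-odds of $q$ increase by at least $2\tau$ per step, so
\[
\tau\sum_{k=n_j}^n\min\{q_k,1-q_k\}\le2\tau\sum_{k\ge0}e^{-2\tau k}=\cO(1).
\]
In the table of Step 2 we may therefore replace $q$ by $0$ before it reaches $1/2$, and by $1$ afterwards, at a total cost $\cO(1)$ in each coordinate. The $\cO(\tau\varepsilon)$ errors add up to at most $1$. The switch occurs when $f_{j+1}-f_j$ reaches zero, and the second segment ends when $f_{j+1}$ reaches $8\ell$. Both quantities have slope at least $2$ on the relevant segments, so the durations agree with those of the polygonal path up to $\cO(1)$. Hence, at time $n$, the five coordinates are within $\cO(1)$ of a point on the first two segments. This constant does not depend on $n$ or $j$.

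The coordinate $g_{j-1}$ increases by at most $1/N$ per step, and the remaining coordinates move by at most $1/N$ per step. So, apart from the five displayed coordinates, (b) and (c) persist with $n$ in place of $n_j$. On the first two segments,
\[
\max\{f_j,f_{j+1}\}\ge5.9\ell,\qquad g_j\ge6\ell,\qquad g_{j+1}\le2.1\ell.
\]
Every action required to be negligible for type $X_j$ thus trails the leader by at least $1.8\ell-\cO(1)\ge\ell_*$. Time $n$ has type $X_j$ as well. By induction on $n$, this description holds up to $n_j'$.

At time $n_j'$ the state is within $\cO(1)$ of the end of the second segment, and it has type $Y_j$. We repeat the argument with $r$ in place of $q$. Its log-odds $g_{j+1}-g_j$ also increase by at least $2\tau$ per step. On the last two segments,
\[
f_{j+1}\ge8\ell,\qquad f_j\le5.1\ell,\qquad f_{j+2}\le3.1\ell,\qquad\max\{g_j,g_{j+1}\}\ge3.9\ell.
\]
The margin is again at least $1.8\ell-\cO(1)$. So all times from $n_j'$ to $n_{j+1}$ have type $Y_j$, and the state stays within $\cO(1)$ of the path.

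Suppose that the cycle is completed by time $N$. At each of the times $n_j$, $n_j'$ and $n_{j+1}$, each player has exactly one action that is not negligible. Thus $q$ increases from $\cO(\varepsilon)$ to $1-\cO(\varepsilon)$ in the first part of the cycle, and $r$ does so in the second. Summing \eqref{eq:X} and \eqref{eq:Y} gives Riemann sums of mesh $\cO(\tau)$. Since $N\varepsilon\le1$,
\[
H_{n_{j+1}}-H_{n_j}=\tau^2\Big(\frac19+\cO(\tau+\varepsilon)\Big)\in\Big[\frac{\tau^2}{10},\tau^2\Big]
\]
for small $\tau_0$ and large $N$. Adding up the durations as well, we obtain
\begin{equation}\label{eq:cycle}
\frac{\tau^2}{140}\le\ell_{j+1}-\ell_j\le\frac{\tau^2}{14},\qquad\tau(n_{j+1}-n_j)=4\ell-2s+\cO(1)\ge3\ell_j.
\end{equation}
In particular, $\ell_{j+1}\ge\ell_*$ and $n_{j+1}\ge2j$.

It remains to check (a)--(c) at time $n_{j+1}$. The stopping rule and \eqref{eq:cycle} give $|g_{j+1}-6\ell_{j+1}|\le1$. All actions other than $j+1$ are negligible, and $H_0=14\ell_*+\cO(\tau+\varepsilon)$. Hence
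\[
f_{j+1}+g_{j+1}=H_{n_{j+1}}+\cO(\tau+\varepsilon)=14\ell_{j+1}+\cO(\tau+\varepsilon),
\]
which gives $|f_{j+1}-8\ell_{j+1}|\le2$. Also $|f_{j+2}-3\ell_{j+1}|\le3|s|+\cO(1)\le\ell_{j+1}/10$. This proves (a). We have already seen that (b) persists, and so does (c) for $i<j$. Finally, $f_j\le4.05\ell+\cO(1)\le4.1\ell$ and $g_j\le2.04\ell+\cO(1)\le2.1\ell$, which gives (c) for $i=j$. The induction is complete.

\paragraph{Step 5: conclusion.}
Let $J$ be the last index with $n_J\le N$. If $J\ge2$, then \eqref{eq:cycle} and the arithmetic-geometric mean inequality give
\[
N\ge\frac3\tau\sum_{j=1}^{J-1}\Big(\ell_*+\frac{(j-1)\tau^2}{140}\Big)=3(J-1)\Big(\frac{\ell_*}\tau+\frac{(J-2)\tau}{280}\Big)\ge6(J-2)^{3/2}\sqrt{\frac{\ell_*}{280}}.
\]
So in all cases $J+2=\cO\big(N^{2/3}(\log N)^{-1/3}\big)$.

Every $\mu^n$ with $n\le N$ gives mass at least $1-\varepsilon$ to $\{1,\dots,J+1\}$, and so does every convex combination $\mu$ of these iterates. Let $\nu'$ be uniform on $\{1,\dots,J+2\}$. Then $\psi(\nu'_i,\nu'_{i+1})=-1/(2(J+2))$ for $1\le i\le J+1$. As $\nu'$ is a limit of elements of $\cC$,
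\[
\inf_{\cC}F(\cdot,\mu)\le-\frac{1-\varepsilon}{2(J+2)}+2\varepsilon.
\]
For any $\nu$, the uniform strategy of the maximizer and the inequality $ab/(a+b)\le(a+b)/4$ give $\sup_{\cD}F(\nu,\cdot)\ge-1/(2N)$. Therefore $\NI(\nu,\mu)\ge1/(2(J+2))-\cO(1/N)$, and part 2 follows. \qed

\subsection{Proof of Theorem \ref{thm:log}}

Take $\cX=\{-1,1\}$, and identify $\nu$ and $\mu$ with their means $a,b\in[-1,1]$. The density of $\nu$ is $1+ax$, so $h=a^2/2$ and mirror steps are projected gradient steps. It suffices to find a $C^1$ function $F(a,b)$ with Lipschitz gradient such that, almost everywhere,
\begin{equation}\label{eq:class}
|\partial_aF|,|\partial_bF|\le5,\qquad0\le\partial_a^2F\le5,\qquad0\le-\partial_b^2F\le5,
\end{equation}
and for which the output has the stated error.

\paragraph{Small stepsizes.}
If $\tau\le10/\log_2N$, take $F(a,b)=a$ and start from $(0,0)$. For both algorithms,
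\[
\NI(\hat a,\hat b)=\hat a+1=\frac1N\sum_{n=1}^N(1-n\tau)_+\ge\frac1{2N}\Big\lfloor\frac{\log_2N}{20}\Big\rfloor.
\]

\paragraph{Large stepsizes.}
Let $\tau>10/\log_2N$. Put $m=\lceil2/\tau\rceil$ and $r=2^{-m}/4$, so that $r\ge N^{-1/5}/8$. Define $u(a)=\int_0^a\min\{1,(2-|s|)_+\}\dd s$. Let $v$ satisfy $v(0)=v'(0)=0$ and $v''(a)=\frac32\mathbf 1_{\{1<|a|<2\}}$. Put
\[
\omega(a,b)=u(a)u(b)+v(a)-v(b).
\]
Since $|u|\le3/2$, we have $|\partial_a\omega|\le3$ and $0\le\partial_a^2\omega\le3\cdot\mathbf 1_{\{1<|a|<2\}}$. The same bounds hold for $-\omega$ in the variable $b$. For $\lambda\in[0,2/\tau]$, let
\[
W_\lambda(a,b)=\frac\lambda m\sum_{k=1}^m4^{-k}\omega(2^ka,2^kb).
\]
The sets $\{1<2^k|a|<2\}$ are disjoint and $\lambda\le m$. So $W_\lambda$ satisfies \eqref{eq:class} with $3$ in place of $5$. Moreover, $W_\lambda=\lambda ab$ on $[-4r,4r]^2$.

Fix a smooth function $\zeta$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$. For $\gamma\in\{0,1\}$, define
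\[
F=W_\lambda+\frac\gamma2a^2-\frac12b^2+\beta,\qquad\beta(a,b)=c_0rb\,\zeta\Big(\frac{\gamma a^2+b^2}{r^2}\Big).
\]
Choose the absolute constant $c_0\in(0,\frac14]$ so that the first and second derivatives of $\beta$ are bounded by $1$. When $\gamma=0$, the function $\beta$ does not depend on $a$. Thus \eqref{eq:class} holds for both values of $\gamma$. Furthermore,
\begin{equation}\label{eq:centre}
\NI(0,0)\ge F(0,c_0r)-F(0,0)=\tfrac12c_0^2r^2.
\end{equation}
We now exhibit trajectories that stay in $[-4r,4r]^2$ and evaluate derivatives only outside the support of $\beta$.

For Algorithm \ref{alg}, take $\gamma=0$, $\kappa=\sqrt{2(2-\tau)/3}$ and $\lambda=\kappa/\tau$. In the region just described, the iteration is
\[
a^{n+1}=a^n-\kappa(2b^n-b^{n-1}),\qquad b^{n+1}=(1-\tau)b^n+\kappa a^{n+1},\qquad b^{-1}=b^0.
\]
Start from $(a^0,b^0)=(-\kappa r/2,r)$. By induction, $b^n=(-1)^nr$ and $a^n=\frac32\kappa b^n$ for $n\ge1$. All evaluation points lie in the required region, and $|\hat a|+|\hat b|=\cO(r/N)$.

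For Mirror-Prox, take $\gamma=1$, and write $z=a+\mathrm ib$ and $\xi=\tau(1-\mathrm i\lambda)$. In the same region, the iteration is
\[
w^n=(1-\xi)z^n,\qquad z^{n+1}=(1-\xi+\xi^2)z^n.
\]
The modulus of $1-\xi+\xi^2$ is less than $1$ at $\lambda=0$ and at least $3$ at $\lambda=2/\tau$. Choose $\lambda$ so that it equals $1$, and take $z^0=r$. Then $|z^n|=r$ and $r/2\le|w^n|\le\sqrt5\,r$, so all evaluation points lie in the required region. Summing the geometric series shows that the output has modulus at most $2r/(N|\xi|)\le2r/(N\tau)$.

By \eqref{eq:class}, $\NI$ is $5$-Lipschitz in each variable. With \eqref{eq:centre}, this gives for both algorithms
\[
\NI(\hat a,\hat b)\ge\frac{c_0^2r^2}{2}-\cO\Big(\frac r{N\tau}\Big)\ge\frac{c_0^2}{128}N^{-2/5}-\cO\Big(\frac{\log N}N\Big),
\]
which exceeds $N^{-1}\log N$ for large $N$. \qed

\begin{remark}[Assumption \ref{ass:h} cannot be omitted]\label{rem:thin}
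In the large-stepsize construction, take instead $\cE=\cC=\cD=[-\tau,\tau]$, $r=\tau/4$ and $W_\lambda=\lambda ab$. Then \eqref{eq:class} holds on this smaller domain, and the same trajectories give an error of at least $c_0^2\tau^2/32-\cO(1/N)$. Use this example when $\tau\ge N^{-1/3}$, and the linear payoff on $[-1,1]$ otherwise. It follows that, without control of $K$, neither algorithm improves on the order $N^{-2/3}$.
\end{remark}

\section{Proofs of additional results}\label{app:additional}

\subsection{Proof of Proposition \ref{prop:h}}

The hypotheses imply $\varphi''>0$. The flat derivative of $h$ is $\varphi'(m)$, so $D_h(\nu',\nu)=\int d(m',m)\dd\pi$, where
\[
d(a,b)=(a-b)^2\int_0^1(1-s)\,\varphi''\big(b+s(a-b)\big)\dd s.
\]
The argument of $\varphi''$ lies between $(1-s)b$ and $a+b$. By the two monotonicity conditions, its value lies between $\frac12\varphi''(\frac{a+b}2)$ and $\varphi''(b)/(1-s)$. Hence
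\begin{equation}\label{eq:d}
\tfrac14\varphi''\big(\tfrac{a+b}2\big)(a-b)^2\le d(a,b)\le\varphi''(b)(a-b)^2.
\end{equation}
Let $\nu,\nu'$ and $t$ be as in Assumption \ref{ass:h}, with densities $m$ and $m'$. Put
\[
\bar m=\frac{m+m'}2,\qquad\sigma=m'-m,\qquad D=D_h(\nu',\nu),\qquad\|w\|^2=\int\varphi''(\bar m)w^2\dd\pi.
\]
By \eqref{eq:d}, $\|\sigma\|^2\le4D$. By convexity of the feasible sets, $\|\bar m\|^2\le R$. Let $\delta=\int\sigma_+\dd\pi=\int\sigma_-\dd\pi$. Since $1/\varphi''(x)\le\max\{1,x\}$, the Cauchy--Schwarz inequality gives
\[
4\delta^2\le\|\sigma\|^2\int(1+\bar m)\dd\pi\le8D.
\]
In particular, $\delta\le t/2$. Define the probability densities
\[
\rho'=\Big(1-\frac\delta t\Big)\bar m+\frac{\sigma_+}t,\qquad\rho=\Big(1-\frac\delta t\Big)\bar m+\frac{\sigma_-}t.
\]
They belong to $\cE$, and $t(\rho'-\rho)=\sigma$. For $\xi\in\{\rho,\rho'\}$,
\[
\|\xi-\bar m\|^2\le\frac{2\|\sigma\|^2+2\delta^2R}{t^2}\le\frac{(8+4R)D}{t^2}\le1.
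\]
The upper bound in \eqref{eq:d} now gives $D_h(\bar m+s(\xi-\bar m),\bar m)\le s^2$. When $\varphi''\equiv1$, every step remains valid for nonnegative square-integrable densities. \qed

\subsection{Proof of Lemma \ref{lem:coupling}}

We first treat functions of two real variables.

\begin{lemma}[Dyadic estimate]\label{lem:scalar}
Suppose that $\phi:[0,1]^2\to\mathbb R$ and $p,q:[0,1]\to\mathbb R$ satisfy
\[
|\phi|\le M,\qquad|\phi(a,b)-ap(b)|\le L_\nu a^2,\qquad|\phi(a,b)-bq(a)|\le L_\mu b^2.
\]
Then, for $t\in(0,1]$,
\[
|\phi(t,t)|\le t^2\Big(M+2L+5\sqrt{L_\nu L_\mu}\,\lceil\log_2(1/t)\rceil\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $0<L_\mu\le L_\nu=L$, by symmetry and by increasing the constants slightly and passing to the limit. For $a,b\in(0,1]$, the hypotheses give
\[
\Big|\frac{p(b)}b-\frac{q(a)}a\Big|\le L_\nu\frac ab+L_\mu\frac ba.
\]
Let $0<b\le b'\le\min\{2b,1\}$. Apply this inequality at $(a,b)$ and at $(a,b')$, with $a=b\sqrt{L_\mu/L_\nu}$. We obtain
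\[
\Big|\frac{p(b)}b-\frac{p(b')}{b'}\Big|\le5\sqrt{L_\nu L_\mu}.
\]
One can pass from $t$ to $1$ in $\lceil\log_2(1/t)\rceil$ such steps. The claim follows from $|p(1)|\le M+L$ and $|\phi(t,t)|\le t|p(t)|+Lt^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Define $t>0$ by $t^2=K\big(D_h(\nu',\nu)+D_h(\mu',\mu)+1/N\big)$. If $t>1$, then $|\Box F|\le Mt^2$ and we are done. Assume $t\le1$, and let $\bar\nu$ and $\bar\mu$ be the midpoints of the two pairs.

For $\xi,\eta,\eta'\in\cE$ we have
\begin{equation}\label{eq:linear}
\big|\Box F(\bar\nu,\xi;\eta,\eta')-\langle F_\nu(\bar\nu,\eta')-F_\nu(\bar\nu,\eta),\xi-\bar\nu\rangle\big|\le L_\nu D_h(\xi,\bar\nu).
\end{equation}
Indeed, the expression inside the absolute value equals $D_{F(\cdot,\eta')}(\xi,\bar\nu)-D_{F(\cdot,\eta)}(\xi,\bar\nu)$, and both terms lie in $[0,L_\nu D_h(\xi,\bar\nu)]$. Mixed differences are also additive:
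\begin{equation}\label{eq:add}
\Box F(\xi,\xi';\eta,\eta')=\Box F(\bar\nu,\xi';\eta,\eta')-\Box F(\bar\nu,\xi;\eta,\eta').
\end{equation}
Both facts have analogues in the second variable.

Take $\rho,\rho'$ from Assumption \ref{ass:h}, and put $\tilde\nu=\bar\nu+t(\rho-\bar\nu)$ and $\tilde\nu'=\bar\nu+t(\rho'-\bar\nu)$. Then $\tilde\nu'-\tilde\nu=\nu'-\nu$, and both $D_h(\tilde\nu,\bar\nu)$ and $D_h(\tilde\nu',\bar\nu)$ are at most $t^2$. Moreover,
\[
D_h(\nu,\bar\nu)+D_h(\nu',\bar\nu)=h(\nu)+h(\nu')-2h(\bar\nu)=D_h(\nu',\nu)-2D_h(\bar\nu,\nu)\le t^2.
\]
Apply \eqref{eq:linear} with $\xi=\nu,\nu',\tilde\nu,\tilde\nu'$ and use \eqref{eq:add}. The linear terms cancel, so
\[
|\Box F(\nu,\nu';\mu,\mu')-\Box F(\tilde\nu,\tilde\nu';\mu,\mu')|\le3Lt^2.
\]
Define $\varrho,\varrho',\tilde\mu,\tilde\mu'$ from $\mu,\mu'$ in the same way. Repeating the argument in the second variable gives
\begin{equation}\label{eq:shift}
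|\Box F(\nu,\nu';\mu,\mu')|\le6Lt^2+|\Box F(\tilde\nu,\tilde\nu';\tilde\mu,\tilde\mu')|.
\end{equation}
By additivity in both variables, the last mixed difference is a signed sum of the four numbers $\phi_{\xi,\eta}(t,t)$, where $\xi\in\{\rho,\rho'\}$, $\eta\in\{\varrho,\varrho'\}$ and
\[
\phi_{\xi,\eta}(a,b)=\Box F\big(\bar\nu,\bar\nu+a(\xi-\bar\nu);\bar\mu,\bar\mu+b(\eta-\bar\mu)\big),\qquad a,b\in[0,1].
\]
Each $\phi_{\xi,\eta}$ satisfies the hypotheses of Lemma \ref{lem:scalar}. The first is Assumption \ref{ass:M}. The second follows from \eqref{eq:linear} and Assumption \ref{ass:h}, with
\[
p(b)=\langle F_\nu(\bar\nu,\bar\mu+b(\eta-\bar\mu))-F_\nu(\bar\nu,\bar\mu),\xi-\bar\nu\rangle,
\]
and the third is symmetric. Since $t^2\ge1/N$, we have $\lceil\log_2(1/t)\rceil\le1+\frac12\log_2N$. Combining Lemma \ref{lem:scalar} with \eqref{eq:shift} and $\sqrt{L_\nu L_\mu}\le L$ yields
\[
|\Box F(\nu,\nu';\mu,\mu')|\le t^2\Big(4M+34L+10\sqrt{L_\nu L_\mu}\,\log_2N\Big).
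\]
As $K\ge1$, the lemma follows from \eqref{eq:Lambda} and the definition of $t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}

The definition of the Bregman divergence and identity \eqref{eq:identity} give, respectively,
\begin{align*}
\langle F_\nu(\nu',\mu')-F_\nu(\nu',\mu),\nu'-\nu''\rangle&=-\Box F(\nu',\nu'';\mu,\mu')+D_{F(\cdot,\mu')}(\nu'',\nu')-D_{F(\cdot,\mu)}(\nu'',\nu'),\\
\langle F_\nu(\nu',\mu)-F_\nu(\nu,\mu),\nu'-\nu''\rangle&=D_{F(\cdot,\mu)}(\nu'',\nu')+D_{F(\cdot,\mu)}(\nu',\nu)-D_{F(\cdot,\mu)}(\nu'',\nu).
\end{align*}
By Assumption \ref{ass:F}, their sum is at most
\[
|\Box F(\nu',\nu'';\mu,\mu')|+LD_h(\nu'',\nu')+LD_h(\nu',\nu).
\]
Lemma \ref{lem:coupling} gives the first claim. The second follows by applying it to $(\mu,\nu)\mapsto-F(\nu,\mu)$, which has the same constant $\Lambda_N$. \qed

\section{Verification of Assumptions \ref{ass:F} and \ref{ass:M} for the examples in Section \ref{sec:examples}}\label{app:examples}

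Let $\cE$ be as in Proposition \ref{prop:h}. The bilinear term has zero Bregman divergence in each variable, and its mixed difference is bounded by $4\|k\|_\infty$. The first example therefore satisfies the assumptions with $L_\nu=L_\mu=\alpha$ and any positive $M\ge4\|k\|_\infty$.

For the second example, let $q_B(\nu)$ be the mean of $w$ under $\nu(\cdot\,|\,B)$. The flat derivative of $P_B$ is $\mathbf 1_B\,(2q_B(\nu)w-q_B(\nu)^2)$. By Pinsker's inequality and the chain rule,
\[
D_{P_B}(\nu',\nu)=\nu'(B)\big(q_B(\nu')-q_B(\nu)\big)^2\le2\nu'(B)\KL\big(\nu'(\cdot\,|\,B)\,\big|\,\nu(\cdot\,|\,B)\big)\le2\KL(\nu'|\nu).
\]
The payoff is linear in $\mu$, and $0\le P_B\le1$. The assumptions thus hold with $L_\nu=2$, $L_\mu=0$ and $M=4\|k\|_\infty+2$.

\end{document}
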